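\documentclass[10pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\h}{{\bf h}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\MSPE}{{\rm MSPE}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\TV}{{\rm TV}}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large{Controlling the Inaccuracy of Gaussian Process Emulation through the Star Discrepancy of the Design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Low-discrepancy point sets are routinely used as designs for computer experiments, although discrepancy measures the quality of integration and not of prediction. We ask how much prediction accuracy is guaranteed by a star discrepancy of at most $\delta$, when nothing else is known about the design. For product Mat\'ern covariances of smoothness $\nu$ in any dimension $d\ge2$, the worst integrated and the worst maximum mean squared prediction error are both $\delta^{\min(2\nu,\nu+1/2)+o(1)}$. For $\nu\ge3/2$, the integrated error satisfies a sharp Koksma--Hlawka inequality with no logarithmic factor. The maximum error satisfies no such inequality when $d\ge3$ and $\nu\ge1/2$, and for the product exponential covariance the unavoidable extra factor is $\exp\{(\log1/\delta)^{1/2+o(1)}\}$. The upper bounds remain valid with regression functions, non-stationarity, and estimated correlation parameters. They also determine the exact exponent of uniform approximation from a single rank-1 lattice.
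\end{abstract}

\section{Background}\label{background}

An expensive simulation is often replaced by a Gaussian process emulator fitted to a limited number of runs. Halton and Sobol' sequences, good lattice points, and uniform designs are popular choices for these runs \cite{fang}. Their common property is small discrepancy. By the Koksma--Hlawka inequality \cite{niederreiter}, this makes the average of the runs a good estimate of the average output. An emulator, however, must predict the output at every input.

Haaland, Wang and Maheshwari \cite{hwm} split emulation error into nominal, numeric, and parameter estimation parts, and suggest that the first and third can be controlled through the star discrepancy $D^*(\X)$ of an $n$-point design $\X$. Their Theorem 3.2 bounds the integrated mean squared prediction error (MSPE) by
\[
\sum_{j>n}\lambda_j+D^*(\X)^2\sum_{j\le n}\mathbb{E}V(\varphi_jf)^2,
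\]
where $(\lambda_j,\varphi_j)$ are the eigenpairs of the covariance and $V$ is the Hardy--Krause variation. The variations are not estimated, so no rate results. This leaves a basic question: \emph{what does a given star discrepancy actually guarantee about the MSPE?}

For a product Mat\'ern covariance of smoothness $\nu$, earlier results are of three kinds. First, bounds through the fill distance \cite{wendland,wtw} apply to every design, but yield only the power $2\nu/d$ of the discrepancy. Second, specially constructed designs attain the optimal power of $n$ in the associated function spaces. Examples are sparse grids \cite{addy}, sparse grids corrected by nets \cite{knu}, unions of shifted lattices \cite{du}, and kernel $D$-optimal designs \cite{nu}. These results rely on the construction. Third, rank-1 lattices have been studied for periodic kernels through their group structure \cite{ksw,kww,bkuv,kmn}. For lattices the worst-case $L_2$ exponent is known \cite{bkuv}, but the upper and lower bounds for the uniform error in \cite{kww,bkuv,kmn} differ by a power of $n$.

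We determine the power of the discrepancy for both the integrated and the maximum MSPE, for arbitrary designs and without periodicity. It does not depend on the dimension, and it closes the gap for lattices. We also show that the two criteria behave differently beyond the leading power.

\section{Preliminaries}\label{preliminaries}

Let $\Omega=[0,1]^d$ with $d\ge2$, and let $f\sim{\rm GP}(\h(\cdot)'\bbeta,\Psi(\cdot,\cdot))$ with known regression functions $\h$ and unknown $\bbeta$. A design $\X$ is a finite set of distinct points of $\Omega$. Write $\hat f$ for the best linear unbiased predictor (BLUP) based on $f(\X)$, and $\MSPE(\x)=\mathbb{E}\{f(\x)-\hat f(\x)\}^2$. For a probability measure $\pi$ on $\Omega$, put
\[
D^*(\pi)=\sup_{{\bf u}\in\Omega}\Big|\pi\Big(\prod_{k}[0,u_k)\Big)-\prod_ku_k\Big|,
\]
and let $D^*(\X)=D^*(\mu)$, where $\mu$ is the empirical measure of $\X$. The guarantees we seek are
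\begin{equation}
\mathcal{I}(\delta)=\sup_{D^*(\X)\le\delta}\int_\Omega\MSPE(\x)\dd\x,\qquad
\mathcal{M}(\delta)=\sup_{D^*(\X)\le\delta}\ \sup_{\x\in\Omega}\MSPE(\x),
\end{equation}
where designs of every size are allowed. Clearly $\mathcal{I}\le\mathcal{M}$.

Let $\|\cdot\|$ be the $L_2(\Omega)$ norm. Let $H^t$ be the Hilbert tensor product of $d$ copies of the Sobolev space $H^t[0,1]$, that is, the space of \emph{mixed} smoothness $t$. The following is assumed throughout.

\begin{assu}\label{assumption}
For some $\nu>0$, the reproducing kernel Hilbert space (RKHS) $\mathcal{H}$ of $\Psi$ equals $H^{\nu+1/2}$ with equivalent norms. The regression functions, if there are any, are linearly independent elements of $\mathcal{H}$.
\end{assu}

This holds for the product Mat\'ern covariance $\Psi_{\bth}$, whose spectral density is proportional to
\begin{equation}\label{spectral}
S_{\bth}(\boldsymbol{\xi})=\prod_{k=1}^d\theta_k^{2\nu}(\theta_k^2+\xi_k^2)^{-\nu-1/2};
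\end{equation}
see for example \cite{addy}. The case $\nu=1/2$ is the product exponential covariance. The assumption also holds for the non-stationary model $\sum_{k=1}^2\omega_k(\x)\omega_k(\y)\Psi_{\bth_k}(\x,\y)$ of \cite{ba,hwm}, taken with product Mat\'ern components and smooth weights satisfying $\omega_1^2+\omega_2^2=1$. Indeed, its RKHS consists of the sums $\omega_1g_1+\omega_2g_2$ with $g_k\in H^{\nu+1/2}$, and every $g$ equals $\omega_1(\omega_1g)+\omega_2(\omega_2g)$.

We use the abbreviations
\[
s=\nu+\tfrac12,\qquad\gamma=\min\big(2\nu,\nu+\tfrac12\big),\qquad L=\log(1/\delta),
\]
and always take $0<\delta\le\delta_0$ for a sufficiently small $\delta_0\le e^{-3}$. The positive constants $\delta_0$, $c$ and $C$ depend only on $d$ and the model, and $c$ and $C$ may change from line to line.

Section \ref{nominal} contains the main results, which concern nominal error. Sections \ref{numeric} and \ref{paramEst} treat numeric and parameter estimation error, and Section \ref{discussion} describes what remains open. Proofs are given in the appendices.

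\section{Nominal Error}\label{nominal}

The MSPE at $\x$ is large exactly when some function of small RKHS norm vanishes on $\X$ and is large at $\x$. If $g$ vanishes on $\X$, then the design integrates every product $g\phi$ to zero, so that $\int g\phi$ is itself a quadrature error. All of our upper bounds start from this observation. Quadrature estimates for products have been used in a related way to select spline bases \cite{meng}.

\subsection{Integrated Error}

The proof of Theorem \ref{integratedThm} is given in Appendix \ref{integratedProof}.

\begin{thm}\label{integratedThm}
{\rm(i)} If $\nu\ge3/2$, then $c\,\delta^{\nu+1/2}\le\mathcal{I}(\delta)\le C\delta^{\nu+1/2}$.

{\rm(ii)} For every $\nu>0$, $c\,\delta^{\gamma}\le\mathcal{I}(\delta)\le C\delta^{\gamma}L^{2s(d-1)+1}$.
\end{thm}

For the usual choices $\nu=3/2$ and $\nu=5/2$, the integrated MSPE is therefore at most $CD^*(\X)^2$ and $CD^*(\X)^3$, and neither order can be improved. The proof of (i) gives the stronger bound $CD_2(\X)^{\nu+1/2}$, where $D_2(\X)$ is the worst-case integration error over the unit ball of $H^1$. Up to constants, $D_2$ is the centered $L_2$ discrepancy \cite{hickernell}, the criterion commonly minimized to build uniform designs.

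One ingredient of (i) is known. The Hilbert--Schmidt norm of a conditional covariance is bounded by a squared-kernel discrepancy \cite{gauthier}. The integrated MSPE is a trace, which that bound does not control. We apply it to the product exponential kernel and then transfer it, one eigenvalue at a time, to the smoother kernel. Using a criterion of lower smoothness has a precedent for lattices in \cite{kww}.

\subsection{Maximum Error}

Passing from an average to a maximum by a Sobolev embedding would cost a power of $\delta$. The next theorem, proved in Appendix \ref{maxProof}, shows that no power is lost.

\begin{thm}\label{maxThm}
For every $\nu>0$, $\mathcal{M}(\delta)=\delta^{\gamma+o(1)}$ as $\delta\to0$. More precisely,
\[
c\le\frac{\mathcal{M}(\delta)}{\delta^\gamma}\le
\begin{cases}
L^C,&\nu<1/2,\\
\exp\{C\sqrt{L\log L}\},&\nu=1/2,\\
\exp\{C(\log L)^2\},&\nu>1/2.
\end{cases}
\]
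\end{thm}

The proof replaces evaluation at a point by averages over boxes, replaces those averages by their quadrature errors, and repeats. Each round produces signed measures that are more evenly spread than those of the round before, at some cost in total mass. The extra factors come from this cost, and they cannot simply be removed. The proof of Theorem \ref{chainThm} is given in Appendix \ref{chainProof}.

\begin{thm}\label{chainThm}
If $d\ge3$, then
\[
\frac{\mathcal{M}(\delta)}{\delta^\gamma}\ge
\begin{cases}
c\exp\{\sqrt L\},&\nu=1/2,\\
c\,L^{1/\log(2\nu)},&\nu>1/2.
\end{cases}
\]
\end{thm}

Thus Theorem \ref{integratedThm}(i) has no analogue for the maximum error when $d\ge3$. For the product exponential covariance, $\mathcal{I}(\delta)$ equals $\delta$ up to a power of $L$, while $\mathcal{M}(\delta)=\delta\exp\{L^{1/2+o(1)}\}$. The designs responsible lie on a surface $u(x_1)+u(x_2)+u(x_3)=0$. On this surface a peak of $u$ is cancelled by two wider peaks of half the height, each of which is cancelled in the same way.

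\subsection{Particular Designs}

The two results in this subsection are proved in Appendix \ref{designProof}. A rank-1 lattice is a design $\{i{\bf z}/n\bmod 1:0\le i<n\}$ with ${\bf z}\in\mathbb{Z}^d$.

\begin{cor}\label{latticeCor}
Let $\X_n$ be $n$-point designs with $D^*(\X_n)\le n^{-1+o(1)}$, such as Halton, Sobol', or good lattice points.

{\rm(i)} The integrated and the maximum MSPE are at most $n^{-\gamma+o(1)}$. If $\nu\le1/2$, no sequence of designs has a better exponent. For every $\nu$, no sequence of rank-1 lattices has a better exponent.

{\rm(ii)} Over the unit ball of the periodic space of mixed smoothness $s>1/2$, the smallest worst-case uniform error attainable from function values on an $n$-point rank-1 lattice is $n^{-\min(s-1/2,\,s/2)+o(1)}$.
\end{cor}

The best earlier exponents known to us for the problem in (ii) are $(2s-1)/4$ and, for $s>1$, $s(2s-1)/(4s-1)$; see \cite{kww,bkuv} and \cite[Table 1]{kmn}. For example, the exponent rises from $1/4$ to $1/2$ at $s=1$, and from $6/7$ to $1$ at $s=2$. That it cannot exceed $s/2$ is due to \cite{bkuv}.

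One might suspect that the discrepancy matters only because it rules out large empty boxes. This is not so, since that property alone gives no dimension-free exponent.

\begin{prop}\label{dispersionProp}
For every $\varepsilon\in(0,1)$, there is a design which meets every closed axis-parallel box in $\Omega$ of volume greater than $\varepsilon$, and for which every linear predictor has integrated MSPE at least $c\,\varepsilon^{(2\nu+1)/(\lfloor d/2\rfloor+1)}$.
\end{prop}

\section{Numeric Error}\label{numeric}

The numeric error bound of \cite{hwm} depends on the design mainly through $\lambda_{\min}(\Psi(\X,\X))$. Discrepancy cannot control this eigenvalue, because moving one point next to another changes $D^*(\X)$ by at most $1/n$. For the product Mat\'ern covariance, two standard facts supply what is needed. Let $q$ be the smallest gap between the first coordinates of the design. The correlation matrix of those coordinates has smallest eigenvalue at least $cq^{2\nu}$ \cite[Theorem 12.3]{wendland}. By the Schur product theorem, entrywise multiplication by the other $d-1$ correlation matrices preserves this bound. Halton and Sobol' points, and lattices with $\gcd(z_1,n)=1$, have $q\ge1/(2n)$. They therefore satisfy $\lambda_{\min}(\Psi_{\bth}(\X,\X))\ge cn^{-2\nu}$.

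\section{Parameter Estimation}\label{paramEst}

Let $\hat f_{\bth}$ be the BLUP computed as if the covariance were $\Psi_{\bth}$, with the correct $\nu$. The true covariance need only satisfy Assumption \ref{assumption}. The following bound is in the spirit of \cite{putter,wtw} and is proved in Appendix \ref{paramProof}.

\begin{prop}\label{paramProp}
Let $\Theta=[a,b]^d$ with $0<a<b$. For every design for which the BLUP exists, and every $\x\in\Omega$,
\[
\mathbb{E}\sup_{\bth\in\Theta}\{f(\x)-\hat f_{\bth}(\x)\}^2\le C\,\MSPE(\x),
\]
where $C$ also depends on $a$ and $b$.
\end{prop}

Hence the upper bounds of Section \ref{nominal} on the MSPE hold, up to a constant, for $\hat f_{\hat{\bth}}$, whatever estimator $\hat{\bth}\in\Theta$ is used. By the triangle inequality, they also bound the mean square of the parameter estimation error $\hat f-\hat f_{\hat{\bth}}$.

\section{Discussion}\label{discussion}

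For product Mat\'ern models, star discrepancy does control nominal and parameter estimation error, as suggested in \cite{hwm}, and the exponent is $\min(2\nu,\nu+1/2)$. When $\nu\le1/2$, low discrepancy alone ensures the optimal power of $n$. For smoother processes it ensures $\nu+1/2$ out of the optimal $2\nu$, and any further gain must come from some other property of the design.

Discrepancy with respect to a non-uniform measure is proposed in \cite{hwm} as a way to handle non-stationarity. The upper bounds of Theorem \ref{integratedThm} hold for any target density bounded away from zero. The only change in the proof is that the identity $\eta(g^2)=\|g\|^2$, for $g$ vanishing on $\X$, becomes $\eta(g^2)\ge c\|g\|^2$.

Several questions remain. We do not know the exact power of $L$ in $\mathcal{I}(\delta)$ for $\nu<3/2$. The factors in Theorems \ref{maxThm} and \ref{chainThm} do not match exactly, and Theorem \ref{chainThm} does not cover $d=2$. Our constants depend on $d$, whereas the lattice bounds of \cite{kww,kmn} are uniform in $d$ for suitably weighted spaces. Finally, Assumption \ref{assumption} excludes the Gaussian correlation function.

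\appendix

\section{Auxiliary Results}\label{aux}

A \emph{box} is a product of subintervals of $[0,1]$, each with or without its endpoints. For a finite signed measure $\pi$, write $\pi(g)=\int g\dd\pi$, let $\|\pi\|_\TV$ be its total variation, and put $[\pi]=\sup_B|\pi(B)|$, the supremum being over boxes. In proving upper bounds, we fix a design with $D^*(\X)\le\delta$ and set
\[
\eta={\rm vol}-\mu,\qquad N=\{g\in H^s:g=0\text{ on }\X\}.
\]
Then $\|\eta\|_\TV\le2$, and $[\eta]\le C\delta$ by inclusion--exclusion. We use two standard inequalities,
\begin{align}
|\pi(g)|&\le C[\pi]\,\|g\|_{H^1},\label{KH}\\
\|g\|_{H^t}&\le C\|g\|^{1-t/u}\|g\|_{H^u}^{t/u},\qquad0<t\le u.\label{interp}
\end{align}
The first is the Koksma--Hlawka inequality. The second follows by extending $g$ to $\mathbb{R}^d$ with a tensor product of univariate extension operators and applying H\"older's inequality to the Fourier transform.

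\begin{lemma}\label{nullLemma}
Let $P(\x)=\sup\{|g(\x)|:g\in N,\ \|g\|_{H^s}\le1\}$. For any design, every linear predictor has MSPE at least $cP(\x)^2$. If $D^*(\X)\le\delta_0$, then the BLUP exists and $\MSPE(\x)\le CP(\x)^2$.
\end{lemma}

\begin{proof}
The error functionals $\ell(g)=g(\x)-\sum_iw_ig(\x_i)$ are exactly the functionals on $\mathcal{H}$ that agree on $N$ with evaluation at $\x$. The variance of $\ell(f)$ is the squared norm of $\ell$. This gives the lower bound.

Unbiasedness means that $\ell$ vanishes on the regression functions. Put $|g|=\min_{\bbeta}\|g-\h'\bbeta\|_{\mathcal H}$. Since $\mu$ tends weakly to the uniform measure as $D^*(\X)\to0$, we have $\mu((\h'\bbeta)^2)\ge c\|\bbeta\|_2^2$ when $\delta_0$ is small. In particular, the BLUP exists. Write $g\in N$ as $u+\h'\bbeta$ with $\|u\|_{\mathcal H}=|g|$. On $\X$ we have $\h'\bbeta=-u$, so $\|\bbeta\|_2\le C\sup|u|\le C|g|$, and therefore $\|g\|_{H^s}\le C|g|$. Thus $|g(\x)|\le CP(\x)|g|$ on $N$. By the Hahn--Banach theorem, some error functional satisfies $|\ell(g)|\le CP(\x)|g|$ on all of $\mathcal H$. It is unbiased and has norm at most $CP(\x)$.
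\end{proof}

Next we recall the piecewise polynomial wavelets of \cite{alpert}. Fix an integer $r>s$. Partition $[0,1]$ into $2^m$ dyadic intervals, and let $E_m$ be the orthogonal projection of $L_2[0,1]$ onto the functions that are polynomials of degree less than $r$ on each of them. Set $E_{-1}=0$. For $j\in\mathbb{N}_0^d$, put $|j|=\sum_kj_k$ and $\Delta_j=\bigotimes_k(E_{j_k}-E_{j_k-1})$.

The range of $\Delta_j$ has an orthonormal basis $\mathcal{W}_j$ of at most $C2^{|j|}$ functions. Each $\psi\in\mathcal{W}_j$ is bounded by $C2^{|j|/2}$ and vanishes outside a box $B_\psi$ of volume at most $C2^{-|j|}$. It is a polynomial on each of at most $2^d$ boxes partitioning $B_\psi$. For each $j$, every point lies in at most $r^d$ of the boxes $B_\psi$. Moreover,
\begin{equation}\label{jackson}
\sum_j2^{2s|j|}\|\Delta_jg\|^2\le C\|g\|_{H^s}^2.
\end{equation}
In one dimension this is the Jackson estimate for $H^s=B^s_{2,2}$ \cite{devore}, and the general case follows by taking tensor products. In particular, $\sup|\Delta_jg|\le C2^{-\nu|j|}\|g\|_{H^s}$, and $g=\sum_j\Delta_jg$ absolutely and uniformly.

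\begin{lemma}\label{waveletLemma}
For every finite signed measure $\pi$, every $g\in H^s$, and all $i,j\in\mathbb{N}_0^d$,
\begin{gather}
|\pi(\Delta_jg)|\le C\big([\pi]\,\|\pi\|_\TV\big)^{1/2}2^{-\nu|j|}\|g\|_{H^s},\label{single}\\
\sum_{\psi\in\mathcal{W}_i}\sum_{\chi\in\mathcal{W}_j}\eta(\psi\chi)^2\le C\delta\,2^{|i|+|j|}.\label{double}
\end{gather}
If $\psi\in\mathcal{W}_j$ and $2^{|j|}\le1/\delta$, then the measure $\psi\eta$ satisfies
\begin{equation}\label{product}
[\psi\eta]\le C\delta\,2^{|j|/2},\qquad\|\psi\eta\|_\TV\le C2^{-|j|/2}.
\end{equation}
\end{lemma}

\begin{proof}
If $B$ is a box and $p$ is a polynomial of degree less than $2r$ in each variable, then
\begin{equation}\label{poly}
\Big|\int_Bp\dd\pi\Big|\le C[\pi]\sup_B|p|.
\end{equation}
To see this, expand $p$ in monomials of the coordinates that rescale the non-degenerate sides of $B$ to $[0,1]$. The coefficients are at most $C\sup_B|p|$. Since $t^a=\int_0^1{\bf 1}\{t>y\}\dd(y^a)$ for $a\ge1$, each monomial restricted to $B$ is an average of indicators of boxes, and (\ref{poly}) follows.

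Consequently, $|\pi(\psi)|\le C2^{|j|/2}\min\{[\pi],|\pi|(B_\psi)\}$ for $\psi\in\mathcal{W}_j$. Multiplying the two bounds and summing gives $\sum_{\psi\in\mathcal{W}_j}\pi(\psi)^2\le C2^{|j|}[\pi]\|\pi\|_\TV$. The Cauchy--Schwarz inequality and (\ref{jackson}) now give (\ref{single}). In the same way, (\ref{double}) follows from
\[
|\eta(\psi\chi)|\le C2^{(|i|+|j|)/2}\min\{\delta,|\eta|(B_\psi\cap B_\chi)\}.
\]
The first bound in (\ref{product}) follows from (\ref{poly}). The second holds because $|\eta|(B_\psi)\le2\,{\rm vol}(B_\psi)+[\eta]\le C2^{-|j|}$.
\end{proof}

The lower bounds rest on three observations. First, suppose that $\pi$ is a probability measure without atoms and $D^*(\pi)<\delta$. By the Glivenko--Cantelli theorem, a large enough sample from $\pi$ is a design with $D^*(\X)\le\delta$. Any given finite collection of functions that vanish $\pi$-almost everywhere also vanishes on this design, almost surely. For each such function, Lemma \ref{nullLemma} gives
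\begin{equation}\label{fool}
\MSPE(\x)\ge c\,g(\x)^2/\|g\|_{H^s}^2.
\end{equation}

Second, fix a smooth function with compact support in $(0,1)$. Let $u$ be a sum of copies of it, rescaled to disjoint intervals of common length $l$ and total length $\rho$. Viewed as a function of one coordinate of $\Omega$, it satisfies
\begin{equation}\label{bumps}
\|u\|_{H^s}\le C\rho^{1/2}l^{-s}.
\end{equation}
This is immediate for integer orders and follows for order $s$ from (\ref{interp}). Likewise, a sine or cosine of frequency $m\ge1$ has norm at most $Cm^s$. Below, $b\ge0$ is a fixed smooth function with compact support in $(0,1)$ and maximum $1$.

The third observation is the following.

\begin{lemma}\label{mixtureLemma}
Let $\pi$ be the expectation of a random product $\pi_1\otimes\cdots\otimes\pi_d$ of probability measures on $[0,1]$. If all one-dimensional marginals of $\pi$ are uniform, then $D^*(\pi)\le C\,\mathbb{E}\sum_{k<l}D^*(\pi_k)D^*(\pi_l)$.
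\end{lemma}

\begin{proof}
Write $\pi_k([0,u_k))=u_k+e_k$ and expand $\prod_k(u_k+e_k)-\prod_ku_k$. The terms containing exactly one $e_k$ have expectation zero. Each other term is at most $|e_ke_l|$ in absolute value for some $k<l$.
\end{proof}

\section{Proof of Theorem \ref{integratedThm}}\label{integratedProof}

The embedding of $N$ in $L_2$ is compact and injective. So $N$ has an $H^s$-orthonormal basis $g_1,g_2,\ldots$ that is orthogonal in $L_2$, with $\tau_k=\|g_k\|^2$ positive and non-increasing. Since $P^2=\sum_kg_k^2$, Lemma \ref{nullLemma} bounds the integrated MSPE by $C\sum_k\tau_k$. On $V_k={\rm span}(g_1,\ldots,g_k)$,
\begin{equation}\label{bernstein}
\|g\|_{H^s}^2\le\|g\|^2/\tau_k.
\end{equation}

\medskip\noindent\emph{Upper bound in {\rm(i)}.}
Suppose for now only that $s\ge1$. The kernel $K(\x,\y)=\exp\{-\sum_k|x_k-y_k|\}$ and its square both have RKHS $H^1$, up to equivalence of norms. Define $e_k$ and $t_k=\|e_k\|^2$ in the same way as $g_k$ and $\tau_k$, with the RKHS of $K$ in place of $H^s$. Because $e_k$ vanishes on $\X$, we have $t_k=\eta(e_k^2)$. Extend the $e_k$ to an orthonormal basis $(\tilde e_a)$ of the whole RKHS. The expansion $K=\sum_a\tilde e_a\otimes\tilde e_a$ converges pointwise and boundedly, so
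\begin{equation}\label{HS}
\sum_kt_k^2\le\sum_{a,a'}\eta(\tilde e_a\tilde e_{a'})^2=\iint K^2\dd\eta\dd\eta\le CD_2(\X)^2\le C\delta^2.
\end{equation}
Here the double integral is the squared norm of $\eta$ as a functional on the RKHS of $K^2$, and the last step is (\ref{KH}).

By (\ref{interp}) and (\ref{bernstein}), $\|g\|_{H^1}^2\le C\tau_k^{-1/s}\|g\|^2$ on $V_k$. This space has dimension $k$ and its elements vanish on $\X$, so the max--min principle gives $t_k\ge c\,\tau_k^{1/s}$. If $s\ge2$, it follows that
\[
\sum_k\tau_k\le C\sum_kt_k^s\le C\Big(\sum_kt_k^2\Big)^{s/2}\le CD_2(\X)^s\le C\delta^s.
\]

For later use, (\ref{HS}) also gives $t_1\le C\delta$, so $\|g\|\le C\delta^{1/2}\|g\|_{H^1}$ on $N$. Inserting this into (\ref{interp}) yields
\begin{equation}\label{H1small}
\|g\|_{H^1}\le C\delta^{(s-1)/2}\|g\|_{H^s},\qquad g\in N,\quad s\ge1.
\end{equation}

\medskip\noindent\emph{Upper bound in {\rm(ii)}.}
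Fix $k$. Put $M=\tau_k^{-1/(2s)}$ and $w_\psi=1+(2^{|j|}/M)^{2s}$ for $\psi\in\mathcal{W}_j$. Since $2s>1$,
\[
Z=\sum_j\frac{2^{|j|}}{1+(2^{|j|}/M)^{2s}}\le CM\log^{d-1}(2+M).
\]
Let $u_a=g_a/\sqrt{\tau_a}$ for $a\le k$. Define matrices, indexed by the wavelets of all levels, by
\[
U_{\psi a}=w_\psi^{1/2}\int u_a\psi\dd\x,\qquad A_{\psi\chi}=(w_\psi w_\chi)^{-1/2}\eta(\psi\chi).
\]
By (\ref{jackson}) and (\ref{bernstein}), $U$ has operator norm at most $C$. By (\ref{double}), the squared Frobenius norm of $A$ is at most $C\delta Z^2$. The $u_a$ are orthonormal in $L_2$ and vanish on $\X$, so $U'AU=(\eta(u_au_{a'}))$ is the $k\times k$ identity matrix. Taking Frobenius norms gives $k\le C\delta Z^2$. Also, every row of $U$ has norm at most $C$, so $k=\sum_{\psi,a}U_{\psi a}^2/w_\psi\le CZ$.

Thus $Z\ge cz_k$, where $z_k=\max(k,\sqrt{k/\delta})$. Hence $M\ge cz_k/\log^{d-1}(2+z_k)$, that is,
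\[
\tau_k\le C\min(\delta/k,\,k^{-2})^{s}\log^{2s(d-1)}(2+z_k).
\]
Summing separately over $k\le1/\delta$ and $k>1/\delta$,
\[
\sum_k\tau_k\le CL^{2s(d-1)}\Big(\delta^s\sum_{k\le1/\delta}k^{-s}+\delta^{2s-1}\Big)\le C\delta^\gamma L^{2s(d-1)+1}.
\]

\medskip\noindent\emph{Lower bounds.}
Let $\pi$ be the product measure under which $x_1$ is uniform on $\{a/m:0\le a<m\}$ and the other coordinates are uniform on $[0,1]$. Then $D^*(\pi)\le1/m$, and the functions $b(mx_1-a)$ vanish $\pi$-almost everywhere. By (\ref{fool}) and (\ref{bumps}),
\begin{equation}\label{slab}
\MSPE(\x)\ge c\,m^{-2\nu}b(mx_1-a)^2,\qquad0\le a<m.
\end{equation}
Integrating over the $m$ slabs, with $m=\lceil2/\delta\rceil$, gives $\mathcal{I}(\delta)\ge c\,\delta^{2\nu}$.

The second example adapts the aliasing argument of \cite{bkuv}. Draw $z$ uniformly from $[0,1)$. Given $z$, let the coordinates be independent, with $x_1$ and $x_2$ uniform on $\{(a+z)/m:0\le a<m\}$ and the others uniform on $[0,1]$. By Lemma \ref{mixtureLemma}, the resulting law has $D^*(\pi)\le C/m^2$. The function $g=\cos2\pi mx_1-\cos2\pi mx_2$ vanishes almost everywhere under this law, and has $\|g\|=1$ and $\|g\|_{H^s}\le Cm^s$. Taking $m=\lceil C'\delta^{-1/2}\rceil$ with $C'$ large, (\ref{fool}) gives $\mathcal{I}(\delta)\ge c\,\delta^s$.

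\section{Proof of Theorem \ref{maxThm}}\label{maxProof}

The lower bound follows from $\mathcal{M}\ge\mathcal{I}$. By Lemma \ref{nullLemma}, it remains to bound $\sup|g|^2$ for $g\in N$ with $\|g\|_{H^s}\le1$. For such a $g$, define the non-decreasing function
\[
\Gamma(\varepsilon)=\sup\{|\pi(g)|:\|\pi\|_\TV\le1,\ [\pi]\le\varepsilon\}.
\]
Point masses show that $\sup|g|\le\Gamma(1)$.

\begin{lemma}\label{recursionLemma}
With $\Lambda=CL^d\ge1$, for all $\varepsilon>0$ and $\delta\le\varepsilon'\le1$,
\[
\Gamma(\varepsilon)\le\Lambda\big\{\Gamma(\varepsilon')+\varepsilon^{1/2}(\delta/\varepsilon')^\nu\big\}.
\]
\end{lemma}

\begin{proof}
Let $\|\pi\|_\TV\le1$ and $[\pi]\le\varepsilon$. Put $m=\lfloor\log_2(\varepsilon'/\delta)\rfloor$, so that $1\le2^m\le1/\delta$. By (\ref{single}),
\[
\sum_{|j|>m}|\pi(\Delta_jg)|\le C\varepsilon^{1/2}(m+1)^{d-1}2^{-\nu m}\le CL^{d-1}\varepsilon^{1/2}(\delta/\varepsilon')^\nu.
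\]
For $|j|\le m$, put $\phi_j=\sum_{\psi\in\mathcal{W}_j}\pi(\psi)\psi$. Since $g$ vanishes on $\X$,
\[
\pi(\Delta_jg)=\int g\phi_j\dd\x=\int g\phi_j\dd\eta.
\]
We have $\sum_{\psi\in\mathcal{W}_j}|\pi(\psi)|\le C2^{|j|/2}$. So (\ref{product}) gives $\|\phi_j\eta\|_\TV\le C$ and $[\phi_j\eta]\le C\delta2^{|j|}\le C\varepsilon'$. Therefore $|\pi(\Delta_jg)|\le C\,\Gamma(\varepsilon')$. There are at most $CL^d$ indices with $|j|\le m$, and the lemma follows.
\end{proof}

\noindent\emph{The case $\nu<1/2$.}
Define $R$ by $R^{1/2-\nu}=2\Lambda$, and let $I\ge0$ be the largest integer with $R^{-I}\ge\delta$. Summing (\ref{single}) over all $j$ gives $\Gamma(\varepsilon)\le C\varepsilon^{1/2}$. Applying Lemma \ref{recursionLemma} along the sequence $1,R^{-1},\ldots,R^{-I}$,
\[
\Gamma(1)\le\Lambda(R\delta)^\nu\sum_{i<I}\big(\Lambda R^{\nu-1/2}\big)^i+C\Lambda^IR^{-I/2}\le2\Lambda(R\delta)^\nu+CR^{-I\nu}.
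\]
Since $R^{-I}<R\delta$, this is at most $L^C\delta^\nu$.

\medskip\noindent\emph{The case $\nu\ge1/2$.}
Here $\gamma=s$. Put $G(t)=\delta^{-s/2}\,\Gamma(t\delta^{1/2})$. By (\ref{KH}) and (\ref{H1small}), $G(2)\le C$. Because $1/4+\nu/2=s/2$, Lemma \ref{recursionLemma} becomes
\[
G(t)\le\Lambda\big\{G(t')+t^{1/2}(t')^{-\nu}\big\},\qquad1\le t'\le\delta^{-1/2}.
\]
For $R\ge1$ chosen below, let $T_0=2$ and $T_{i+1}=R\,T_i^{2\nu}$, and let $I$ be the first index with $T_I\ge\delta^{-1/2}$. Then $G(T_{i+1})\le\Lambda\{G(T_i)+R^{1/2}\}$ for $i<I$, and so
\[
\delta^{-s/2}\,\Gamma(1)\le G(T_I)\le C(2\Lambda)^IR^{1/2}.
\]
If $\nu>1/2$, take $R=1$. Then $I\le C\log L$, and the right-hand side is at most $\exp\{C(\log L)^2\}$. If $\nu=1/2$, take $\log R=\sqrt{L\log L}$. Then $I\le1+\sqrt{L/\log L}$, and the right-hand side is at most $\exp\{C\sqrt{L\log L}\}$. Squaring completes the proof.

\section{Proof of Theorem \ref{chainThm}}\label{chainProof}

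\noindent\emph{A partition of $[0,1]$.}
Define $m_1=4$ and $m_{i+1}=4^im_i^{2\nu}$, so that $m_{i+1}\ge4m_i$. Let $k$ be the largest integer with $m_{k+1}\le\delta^{-1/2}$. For small $\delta_0$ we have $k\ge1$. Let $M=\lceil C_0(k/\delta)^{1/2}\rceil$, where the constant $C_0\ge1$ is chosen below. For $1\le i\le k$, put
\[
l_i=\frac1{Mm_i},\qquad n_i=\Big\lceil\frac{M}{m_{i+1}}\Big\rceil,\qquad\rho_i=n_il_i\in\Big[\frac1{m_im_{i+1}},\frac2{m_im_{i+1}}\Big].
\]
Also put $n_0=M$, $\rho_0=1-\sum_{i\ge1}\rho_i$, and $l_0=\rho_0/M$. Then
\[
\rho_0\ge\tfrac12,\qquad\rho_{i+1}\le\tfrac12\rho_i,\qquad n_{i+1}\le n_i,\qquad\sum_{i\ge0}l_i\le2/M.
\]

For $0\le i\le k$, take $n_i$ intervals of length $l_i$, said to be of \emph{class} $i$, and give them the labels $1/n_i,2/n_i,\ldots,1$. Lay all the intervals end to end in $[0,1]$ in order of their labels, breaking ties arbitrarily. The intervals with label less than $t$ have total length at least $\sum_il_i(n_it-1)\ge t-2/M$. Those with label at most $t$ have total length at most $t$. So an interval with label $t$ lies in $[t-2/M,t]$. For $z\in[0,1)$, let $\pi_{i,z}$ be uniform on the $n_i$ points at relative position $z$ in the intervals of class $i$. It follows that
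\begin{equation}\label{classes}
D^*(\pi_{i,z})\le1/n_i+2/M\le3/n_i.
\end{equation}

\medskip\noindent\emph{The function.}
Let $\phi(z)=b(3z)-b(3z-1)$ on $[0,1)$. With arguments taken modulo $1$,
\begin{equation}\label{thirds}
\phi(z)+\phi(z+\tfrac13)+\phi(z+\tfrac23)=0.
\end{equation}
Set $u(x)=(-2)^i\phi(z)$ when $x$ has relative position $z$ in an interval of class $i$, and let
\[
g(\x)=u(x_1)+u(x_2)+u(x_3).
\]
Then $\sup|g|=3\cdot2^k$. For $i\ge1$, the definition of $m_{i+1}$ gives
\[
4^i\rho_il_i^{-2s}\le2M^{2s}\,4^im_i^{2\nu}/m_{i+1}=2M^{2s},
\]
while $\rho_0l_0^{-2s}\le CM^{2s}$. By (\ref{bumps}) and the triangle inequality, $\|g\|_{H^s}\le CkM^s$.

\medskip\noindent\emph{The measure.}
Set $p_{k+1}=0$ and $p_i=\rho_i-2p_{i+1}$ for $i=k,\ldots,0$. Downward induction gives $0\le p_i\le\rho_i$, and summing gives $p_0+3\sum_{i\ge1}p_i=1$. Draw $z$ uniformly from $[0,1)$, and independently choose laws for $x_1,x_2,x_3$ as follows.
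\begin{itemize}
\item With probability $p_0$, use $\pi_{0,z}$, $\pi_{0,z+1/3}$ and $\pi_{0,z+2/3}$.
\item With probability $3p_i$, for $1\le i\le k$, use $\pi_{i,z}$ for one of the three coordinates, selected uniformly, and $\pi_{i-1,z}$ for the other two.
\end{itemize}
Give the remaining coordinates the uniform law, and let $\pi$ be the expectation of the resulting product measure.

The function $g$ vanishes $\pi$-almost everywhere, by (\ref{thirds}) in the first case and because $(-2)^i+2(-2)^{i-1}=0$ in the second. Each of $x_1,x_2,x_3$ falls in class $i$ with probability $p_i+2p_{i+1}=\rho_i$, and is then uniform on the intervals of that class. So the marginals of $\pi$ are uniform, and in particular $\pi$ has no atoms. Lemma \ref{mixtureLemma} and (\ref{classes}) give
\[
D^*(\pi)\le\frac{C}{n_0^2}+C\sum_{i=1}^k\frac{\rho_i}{n_in_{i-1}}=\frac{C}{M^2}+C\sum_{i=1}^k\frac{l_i}{n_{i-1}}\le\frac{Ck}{M^2}.
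\]
The constant does not depend on $C_0$, so $D^*(\pi)<\delta$ once $C_0$ is large enough. By (\ref{fool}),
\[
\mathcal{M}(\delta)\ge c\,4^kk^{-2}M^{-2s}\ge c\,4^kk^{-2-s}\delta^s.
\]

\medskip\noindent\emph{The size of $k$.}
By the choice of $k$, $\log m_{k+2}>L/2$. If $\nu=1/2$, then $m_i=2^{i^2-i+2}$, so $k\ge\sqrt{L/\log4}-2$. As $\sqrt{\log4}<\log4$, we obtain $4^kk^{-3}\ge c\exp\{k\sqrt{\log4}\}\ge c\exp\{\sqrt L\}$. If $\nu>1/2$, then $\log m_i\le C(2\nu)^i$, so $k\ge\log L/\log(2\nu)-C$. Hence $4^kk^{-2-s}\ge c\,e^k\ge c\,L^{1/\log(2\nu)}$.

\section{Proofs of Corollary \ref{latticeCor} and Proposition \ref{dispersionProp}}\label{designProof}

\noindent\emph{Corollary \ref{latticeCor}.}
The upper bound in (i) follows from Theorem \ref{maxThm}. For any $n$-point design, take $m=2n$. At least half of the functions $b(mx_1-a)$ vanish on the design, and (\ref{slab}) holds for each of these. So the integrated MSPE is at least $cn^{-2\nu}$.

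For a lattice we follow \cite{bkuv}. By the pigeonhole principle, there are integers $(a_1,a_2)\ne(0,0)$ with $|a_1|,|a_2|\le\sqrt n$ and $a_1z_1+a_2z_2\equiv0\pmod n$. The function $g=\sin2\pi a_1x_1+\sin2\pi a_2x_2$ vanishes on the lattice and has $\|g\|^2\ge1/2$ and $\|g\|_{H^s}^2\le Cn^s$. So the integrated MSPE is at least $cn^{-s}$.

For (ii), the smallest worst-case uniform error from values on $\X$ is the supremum of $\sup|g|$ over the functions in the unit ball that vanish on $\X$, and kernel interpolation attains it \cite{wendland}. The periodic space embeds continuously in $H^s$. For every $n\ge2$ there is a lattice with $D^*(\X)\le C(\log n)^d/n$ \cite[Chapter 5]{niederreiter}. Appendix \ref{maxProof} therefore gives the upper bound $n^{-\gamma/2+o(1)}$. The functions used for the lower bounds in (i) are smooth and periodic, with periodic norms of the same orders. They give the lower bound $cn^{-\gamma/2}$. Finally, $\gamma/2=\min(s-1/2,s/2)$.

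\medskip\noindent\emph{Proposition \ref{dispersionProp}.}
Let $q=\lfloor d/2\rfloor+1$, $m=\lceil(2/\varepsilon)^{1/q}\rceil$, and $g=\sum_{k=1}^d\cos2\pi mx_k$. A closed box of volume greater than $m^{-q}$ has at most $\lfloor d/2\rfloor$ sides shorter than $1/m$. At least half of its sides therefore contain a full period. So $g$ takes both a non-negative and a non-positive value on the box, and has a zero there.

Let $\X$ be a finite subset of the zero set of $g$ that comes within $\varepsilon/(4d)$ of every zero in the maximum norm. Take a closed box of volume greater than $\varepsilon$ and move each face inward by $\varepsilon/(4d)$. The smaller box has volume greater than $\varepsilon/2\ge m^{-q}$, so it contains a zero of $g$. The original box thus meets $\X$. By Lemma \ref{nullLemma}, the integrated MSPE is at least $c\|g\|^2/\|g\|_{H^s}^2\ge cm^{-2s}\ge c\,\varepsilon^{2s/q}$.

\section{Proof of Proposition \ref{paramProp}}\label{paramProof}

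Both sides vanish if $\x\in\X$. Otherwise, let ${\bf Z}=\X\cup\{\x\}$, $K_{\bth}=\Psi_{\bth}({\bf Z},{\bf Z})$, and $|v|_\Psi^2=v'\Psi({\bf Z},{\bf Z})v$. The densities (\ref{spectral}) are uniformly comparable over $\bth\in\Theta$, and $|\partial_{\bth}^\alpha S_{\bth}|\le CS_{\bth}$ for $\alpha\in\{0,1\}^d$. Kernels with the same RKHS and equivalent norms have comparable quadratic forms \cite{aronszajn}. Hence, uniformly in ${\bf Z}$ and $\bth$,
\begin{equation}\label{forms}
v'K_{\bth}v\ge c|v|_\Psi^2,\qquad|v'(\partial^\alpha K_{\bth})w|\le C|v|_\Psi|w|_\Psi.
\end{equation}

Write $f(\x)-\hat f_{\bth}(\x)=v_{\bth}'f({\bf Z})$. The vector $v_{\bth}$ minimizes $v'K_{\bth}v$ over the affine space of vectors that have entry $1$ at $\x$ and annihilate the regression functions. This space does not depend on $\bth$. By minimality and (\ref{forms}), $|v_{\bth}|_\Psi^2\le C\,\MSPE(\x)$.

Let $V$ be the linear space parallel to this affine space. Then $v_{\bth}$ is smooth in $\bth$, $w'K_{\bth}v_{\bth}=0$ for all $w\in V$, and $\partial^\alpha v_{\bth}\in V$ for $\alpha\ne0$. Differentiate the orthogonality relation and then take $w=\partial^\alpha v_{\bth}$. By (\ref{forms}),
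\[
|\partial^\alpha v_{\bth}|_\Psi\le C\sum_{\alpha'\le\alpha,\ \alpha'\ne\alpha}|\partial^{\alpha'}v_{\bth}|_\Psi.
\]
By induction, $|\partial^\alpha v_{\bth}|_\Psi^2\le C\,\MSPE(\x)$ for all $\alpha\in\{0,1\}^d$. The univariate Sobolev inequality, applied in each coordinate of $\bth$, gives
\[
\sup_{\bth\in\Theta}\{v_{\bth}'f({\bf Z})\}^2\le C\sum_{\alpha\in\{0,1\}^d}\int_\Theta\{(\partial^\alpha v_{\bth})'f({\bf Z})\}^2\dd\bth.
\]
Each $\partial^\alpha v_{\bth}$ annihilates the mean of $f({\bf Z})$, so the integrand has expectation $|\partial^\alpha v_{\bth}|_\Psi^2$. Taking expectations completes the proof.

\begin{thebibliography}{99}\small

\bibitem{addy} E.~J. Addy and A.~L. Teckentrup. Asymptotic and pre-asymptotic convergence of sparse grids for anisotropic kernel interpolation. arXiv:2604.10872, 2026.

\bibitem{alpert} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24, 1993.

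\bibitem{aronszajn} N. Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68, 1950.

\bibitem{ba} S. Ba and V.~R. Joseph. Composite Gaussian process models for emulating expensive functions. \emph{Ann. Appl. Stat.}, 6, 2012.

\bibitem{bkuv} G. Byrenheid, L. K\"ammerer, T. Ullrich, and T. Volkmer. Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. \emph{Numer. Math.}, 136, 2017.

\bibitem{devore} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{du} J. Du and J. Dick. A deterministic multiple-shift lattice algorithm for function approximation in Korobov and half-period cosine spaces. arXiv:2604.01146, 2026.

\bibitem{fang} K.-T. Fang, R. Li, and A. Sudjianto. \emph{Design and Modeling for Computer Experiments}. Chapman \& Hall/CRC, 2006.

\bibitem{hwm} B. Haaland, W. Wang, and V. Maheshwari. A framework for controlling sources of inaccuracy in Gaussian process emulation of deterministic computer experiments. arXiv:1411.7049, 2014.

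\bibitem{hickernell} F.~J. Hickernell. A generalized discrepancy and quadrature error bound. \emph{Math. Comp.}, 67, 1998.

\bibitem{gauthier} M. Hutchings and B. Gauthier. Local optimisation of Nystr\"om samples through stochastic gradient descent. arXiv:2203.13284, 2022.

\bibitem{knu} B. K\"a{\ss}emodel, S. Neumayer, and T. Ullrich. Sparse grids corrected by digital nets: optimal explicit sampling recovery of functions with bounded mixed derivative in $L_p$. arXiv:2612.04302, 2026.

\bibitem{kmn} F.~Y. Kuo, W. Mo, and D. Nuyens. Constructing embedded lattice-based algorithms for multivariate function approximation with a composite number of points. arXiv:2209.01002, 2022.

\bibitem{ksw} F.~Y. Kuo, I.~H. Sloan, and H. Wo\'zniakowski. Lattice rule algorithms for multivariate approximation in the average case setting. \emph{J. Complexity}, 24, 2008.

\bibitem{kww} F.~Y. Kuo, G.~W. Wasilkowski, and H. Wo\'zniakowski. Lattice algorithms for multivariate $L_\infty$ approximation in the worst-case setting. \emph{Constr. Approx.}, 30, 2009.

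\bibitem{meng} C. Meng, X. Zhang, J. Zhang, W. Zhong, and P. Ma. More efficient approximation of smoothing splines via space-filling basis selection. \emph{Biometrika}, 107, 2020.

\bibitem{nu} S. Neumayer and T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556, 2026.

\bibitem{niederreiter} H. Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.

\bibitem{putter} H. Putter and G.~A. Young. On the effect of covariance function estimation on the accuracy of kriging predictors. \emph{Bernoulli}, 7, 2001.

\bibitem{wtw} W. Wang, R. Tuo, and C.~F.~J. Wu. On prediction properties of kriging: uniform error bounds and robustness. \emph{J. Amer. Statist. Assoc.}, 115, 2020.

\bibitem{wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

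\end{document}
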